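# Minimax Regret of Boolean Support Rules under Exact Coverage

Claude

*Autonomous unpublished manuscript*

**Abstract.** The support of an observational study can be described by a Boolean rule that minimizes volume plus a complexity penalty while covering a fraction $\alpha$ of the population. The existing guarantee for this problem allows the learned rule to under-cover, and compares it with the optimum at a higher level. We give an estimator that covers at least $\alpha$ and competes with the optimum at $\alpha$ itself, for every distribution. If the optimal value is at most $q$, the complexity term in its regret is smaller than in the existing bound by a factor of order $q\sqrt{\log(e/q)}$ at fixed $\alpha$. Guarantees of the earlier form can gain only about $\sqrt q$. The main tool is a deviation bound for rules that no single clause can cheaply improve. For high-dimensional binary data, our lower bounds determine the worst-case minimax regret up to constants, and the local minimax regret up to a factor $\sqrt{\log(e/q)}$.

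## 1 INTRODUCTION

A causal conclusion drawn from observational data applies only to subjects who resemble those in the study. OverRule (Oberst et al., 2020) describes these subjects with short Boolean rules. Its first stage seeks a rule $C$ in disjunctive normal form (DNF) attaining

$$q^*(\alpha)=\min\{Q(C):P(C)\ge\alpha\},\qquad Q(C)=V(C)+R(C).$$

Here $P$ is the covariate distribution, $V$ is normalized volume, and $R$ charges $\lambda_0$ per clause and $\lambda_1$ per condition. The estimator replaces $P$ by $m$ observations and $V$ by $n$ uniform samples.

Theorem 1 of Oberst et al. concerns $d$ binary covariates and a class of rules restricted by necessary optimality conditions. It states that, with probability at least $1-2\delta$,

$$Q(\hat S)\le q^*(\alpha+\epsilon_m)+2\epsilon_n,\qquad P(\hat S)\ge\alpha-\epsilon_m,\qquad \epsilon_m\asymp\sqrt{\frac{\lambda_1^{-1}\log(2d)+\log(1/\delta)}{m}},\tag{1}$$

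with $\epsilon_n$ defined likewise. Two situations call for a stronger result.

*Scenario 1: A promised coverage level.* A study announces that its description covers 95% of the population. Under (1), this claim may be false. Raising the nominal level repairs it, but (1) does not bound the resulting increase in $q^*$.

*Scenario 2: A small support.* When many covariates are rare, the cohort occupies a small part of the domain. The errors in (1) can then exceed $q^*(\alpha)$ itself, and a relative guarantee is needed.

We make four contributions. (i) We add a rule-dependent margin to the empirical constraint, and prove exact coverage together with a regret bound against $q^*(\alpha)$. The complexity term in this bound is nearly proportional to $q^*(\alpha)$. (ii) We extend the theory to continuous covariates and to $\lambda_1=0$. The latter setting makes (1) vacuous and is used in three of the four applications of Oberst et al. (iii) We prove minimax lower bounds for every term of the regret that remains when $V$ is known. (iv) We show that sharpening $\epsilon_m$ in (1) cannot give our rate.

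## 2 RELATED WORK

Scott and Nowak (2006) developed the finite-sample theory of minimum-volume sets on which (1) rests. It includes code-length penalties and tightened constraints, with rates governed by uniform convergence. Gao et al. (2025) obtain valid marginal coverage for unions of intervals by conformal calibration, and compare volume with the optimum at a shifted level. Anthony and Salehzadeh Nobari (2026) combine VC bounds for unions of detectors with held-out certification. We know of no later improvement of (1) for the penalized DNF problem, and of no lower bound for it.

Support estimation is a form of Neyman–Pearson classification. Rigollet and Tong (2011) satisfy the constraint exactly using convex surrogates, and show that tightening can be costly under the indicator loss. Kalan and Kpotufe (2024) characterize distribution-free rates for VC classes, allowing slack when the constrained distribution is unknown. Their lower bounds vary the distribution that defines the objective, whereas our objective is fixed and known.

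Our proofs borrow several ideas. Encoding a set by a small fingerprint comes from the container method (Kleitman and Winston, 1982). We combine fingerprints at several scales by chaining (Talagrand, 2014). The gain-to-cost ratio in our margin is that of greedy set cover (Chvátal, 1979), and is related to the pricing step of Dash et al. (2018). The lower bound uses the tribes formula of Ben-Or and Linial (1985) and a penalized form of excess mass (Polonik, 1995).

## 3 DEFINING THE PROBLEM

We ask three things of a learned rule. (D.1) It covers mass at least $\alpha$, with probability $1-\delta$, for every $P$. (D.2) Its *regret* $Q(\hat S)-q^*(\alpha)$ is small. (D.3) The regret improves when $q^*(\alpha)$ is small, without this value being known.

A *clause* $a$ is a conjunction of $|a|\ge1$ conditions, with price $\lambda_a=\lambda_0+\lambda_1|a|$. We assume $\lambda_0,\lambda_1\ge0$ and $\lambda:=\lambda_0+\lambda_1\in(0,1/2]$. A *rule* $C$ is a subset of a finite dictionary $\mathcal A$ of clauses, and $R(C)=\sum_{a\in C}\lambda_a$. We also write $C$ for the union of its clauses in the domain $\mathcal X$. The all-true rule $\mathcal X$ is allowed, with $R(\mathcal X)=0$, so $q^*\le1$.

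Let $\hat P$ and $\hat V$ be the empirical measures of two independent i.i.d. samples, of size $m$ from $P$ and size $n$ from $V$. Put

$$\hat Q=\hat V+R,\qquad \bar\alpha=1-\alpha,\qquad y=\log(100/\delta).$$

The symbols $\lesssim,\gtrsim,\asymp$ hide only absolute constants.

**Definition.** A dictionary is *$(\Lambda,\kappa)$-regular* if the following hold.

- **(R1)** $\sum_{a\in\mathcal A}e^{-\Lambda\lambda_a}\le1$.
- **(R2)** $\lambda_a\le\kappa$ for every $a\in\mathcal A$.
- **(R3)** Let $a\in\mathcal A\cup\{\mathcal X\}$, let $E\subseteq a$ be measurable, and let $\kappa\le\tau<V(E)$. Then $E$ is covered by at most $10V(E)/\tau$ dictionary clauses $a'\subseteq a$, each with $V(a'\cap E)\le\tau$.

Thus $\Lambda$ is code length per unit of penalty, and $\kappa$ is the scale at which a rule can be adjusted. Regularity places no condition on $P$.

For binary covariates with $d\ge w$, our default dictionary consists of all clauses with at most $w$ literals, where

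$$w=\lceil2\log_2(1/\lambda)\rceil,\qquad \kappa=\lambda_0+\lambda_1w,\qquad \Lambda=\frac{w\log(4d)}{\kappa}.\tag{2}$$

Note that $\Lambda\le\lambda_1^{-1}\log(4d)$. Lemma S1 shows that this dictionary is regular and that its optimum is within $\kappa$ of the optimum over all DNFs. The lemma also covers the unrestricted binary dictionary and continuous or mixed covariates.

## 4 BOOLEAN RULES WITH CERTIFIED COVERAGE

### 4.1 A Margin Based on Marginal Gains

The *slope* of a rule measures how much empirical coverage one more clause can buy per unit of cost:

$$\hat s(C)=\max\Big\{\bar\alpha,\ \max_{a\in\mathcal A}\frac{\hat P(a\setminus C)}{\hat V(a\setminus C)+\lambda_a}\Big\}.$$

Let $\Gamma(b)=\Lambda b^2\log(e/b)+y$, which is increasing on $[0,1]$. For rules with $\hat Q(C)\le1$, define the margin

$$M(C)=\frac{c_0}{\sqrt m}\,\min\Big\{\hat s(C)\,\Gamma(\hat Q(C)),\ \ \bar\alpha\,(\Lambda R(C)+y)\Big\}^{1/2}.$$

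Call $C$ *certified* if it is the all-true rule, or if $\hat Q(C)\le1$ and $\hat P(C)\ge\alpha+M(C)$. Our estimator is

$$\hat S\in\arg\min\{\hat Q(C):C\text{ is certified}\}.\tag{3}$$

**Theorem 1.** *There are absolute constants $c_0,c_1$ with the following property. Let $\mathcal A$ be $(\Lambda,\kappa)$-regular, let $q^*$ be the optimum over its rules, and assume $\min\{\bar\alpha m,n\}\ge\Lambda+y$. Fix any $P$ and any $q\in[q^*(\alpha),1]$. With probability at least $1-\delta$, the estimator (3) satisfies all of the following.*

*(a) $P(\hat S)\ge\alpha$.*

*(b) If $\bar\alpha m\ge c_1\Lambda\log(e/q)$ and $n\ge c_1\Lambda$, then*

$$Q(\hat S)-q^*(\alpha)\ \lesssim\ \kappa+\sqrt{\frac{\Lambda q^2\log(e/q)+y}{\bar\alpha m}}+\sqrt{\frac{\Lambda q^2+y}{n}}.$$

*(c) Let $\epsilon\le\bar\alpha$ and $q'=q^*(\alpha+\epsilon)$. If $\epsilon\ge(c_0+3)\sqrt{\bar\alpha(\Lambda q'+y)/m}$, then*

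$$Q(\hat S)\le q'+15\sqrt{(\Lambda q'^2+y)/n}.$$

**Remark.** For the unrestricted binary dictionary, (a) and (c) recover the guarantee (1) up to constants, with no coverage deficit. They multiply the complexity term of $\epsilon_m$ by $\sqrt{\bar\alpha q'}$ and that of $\epsilon_n$ by $q'$. The standing sample-size assumption holds, up to a constant, whenever (1) is informative. Part (b) is the main result and has no counterpart in (1).

The reason for (b) is as follows. There can be $e^{\Theta(\Lambda q)}$ rules of cost at most $q$, which suggests deviations of order $\sqrt{\Lambda q/m}$. However, two rules of small slope that share a fingerprint must be close under $P$. Chaining reduces their deviations to about $q\sqrt{\Lambda/m}$. A rule of large slope needs a larger margin, but it can also gain coverage cheaply. We show that greedy additions overtake the margin at small total cost.

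### 4.2 Optimality of the Rate

In this subsection, $\mathcal X=\{0,1\}^d$, the parameters are those of (2), and $q^*$ is the optimum over all DNFs. An estimator may output any DNF, may randomize, and may know $V$.

**Theorem 2.** *Let $\lambda$ be below a sufficiently small absolute constant. Assume*

$$d\ge\kappa^{-2},\quad \tfrac12\le\alpha<1,\quad \delta\le\tfrac18,\quad 32\kappa\le q\le1,\quad \bar\alpha m\ge\Lambda+y.$$

*For every estimator satisfying (D.1), there is a $P$ with $q^*(\alpha)\le q$ under which, with probability at least $3/8$,*

$$Q(\hat S)-q^*(\alpha)\ \gtrsim\ \kappa+\sqrt{\frac{\Lambda q^2+y}{\bar\alpha m}}.$$

Let $\mathcal M(q)$ be the least regret that an estimator satisfying (D.1) can guarantee, with probability $1-\delta$, over all $P$ with $q^*(\alpha)\le q$. Combining Theorem 2 with Theorem 1 (taking $n=m$) and Lemma S1 gives the following.

**Corollary 1.** *Under the assumptions of Theorem 2, if $\bar\alpha m\ge c_1\Lambda\log(e/q)$, then*

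$$\kappa+\sqrt{\frac{\Lambda q^2+y}{\bar\alpha m}}\ \lesssim\ \mathcal M(q)\ \lesssim\ \kappa+\sqrt{\frac{\Lambda q^2\log(e/q)+y}{\bar\alpha m}}.$$

*In particular, $\mathcal M(1)\asymp\kappa+\sqrt{(\Lambda+y)/(\bar\alpha m)}$.*

The same construction limits all guarantees of the form (1), even when volumes are known exactly.

**Proposition 1.** *Under the assumptions of Theorem 2, let $0\le\epsilon\le\bar\alpha/2$. Suppose an estimator satisfies $Q(\hat S)\le q^*(\alpha+\epsilon)$ and $P(\hat S)\ge\alpha-\epsilon$, with probability at least $3/4$, whenever $q^*(\alpha+\epsilon)\le q$. Then*

$$\frac{\epsilon}{\bar\alpha}+\frac\kappa q\ \gtrsim\ \sqrt{\frac{\Lambda q}{\bar\alpha m}}.$$

**Remark.** A shift of $\epsilon$ can raise the optimum by about $\epsilon/\bar\alpha$. If $P$ mixes a point mass of weight $\alpha$ with $V$, then $q^*(\alpha)\le2\kappa$ and $q^*(\alpha+\epsilon)\ge\epsilon/\bar\alpha$. Hence, when $\kappa/q$ is negligible, a shifted guarantee yields a regret bound proportional to $\sqrt q$ at best.

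For example, fix $\alpha$ and $\delta$, and take $\lambda_0=0$, $d=\lambda^{-2}$, $q=\lambda^{1/4}$ and $m=n=\lambda^{-3/2}$. Up to logarithms, the errors in (1) are $\lambda^{1/4}$, which is as large as $q$. The best shifted guarantee gives $\lambda^{3/8}$. Theorem 1 gives the minimax order $\lambda^{1/2}$.

## 5 CONCLUSION

A margin based on the best available clause gives Boolean support rules exact coverage and near-minimax regret at each scale covered by Corollary 1. Like (1), our guarantee concerns an exact minimizer. We do not claim an efficient algorithm, and our constants are large. The local bounds differ by a factor $\sqrt{\log(e/q)}$, and the lower bounds require high dimension. Closing these two gaps remains open.

## Supplementary Material

Appendix A verifies regularity. Appendix B proves the deviation bounds and Theorem 1. Appendix C proves the lower bounds.

## A Regular Dictionaries

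**Lemma S1.**

*(i) Let $\mathcal X=\{0,1\}^d$ and $1\le w\le d$. The clauses with at most $w$ literals, on distinct variables, form a regular dictionary with*

$$\Lambda=\frac{w\log(4d)}{\lambda_0+\lambda_1w},\qquad\kappa=\max\{\lambda_0+\lambda_1w,\ 2^{-w/2}\}.$$

*For $w$ as in (2), its optimum exceeds the optimum over all DNFs by at most $\kappa$.*

*(ii) Let $\mathcal X=[0,1]\times\mathcal X'$ with product volume, and divide $[0,1]$ into $G$ equal cells. Allow clauses with at most one grid-interval condition on $x_1$, and at most $w-1$ conditions from any finite list on $\mathcal X'$. If there are $N$ conditions in all, this dictionary is regular with*

$$\Lambda=\frac{w\log(2N)}{\lambda_0+\lambda_1w},\qquad\kappa=\max\{\lambda_0+\lambda_1w,\ 1/G\}.$$

*Proof.* Property (R2) is immediate. For (R1), put $N=2d$ in case (i). There are at most $N^p$ clauses with $p\le w$ conditions, and each has $\Lambda\lambda_a\ge p\log(2N)$. The sum is therefore at most $\sum_{p\ge1}2^{-p}=1$.

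Consider (R3) in case (i). Since $V(E)>2^{-w/2}$, a uniform point of $E$ has entropy greater than $d/2$ bits. Some coordinate then has entropy greater than $1/2$, so each of its values has probability at least $1/10$. Split $a$ on this coordinate. Repeat on every piece whose intersection with $E$ has volume above $\tau$.

A clause that is split has volume above $2^{-w/2}$, so its children have at most $w$ literals. The final pieces are disjoint and meet $E$ in volumes between $\tau/10$ and $\tau$. This proves (R3).

In case (ii), sweep the cells allowed by $a$ from left to right, forming maximal runs that meet $E$ in volume at most $\tau$. Two consecutive runs together exceed $\tau$. Hence there are at most $2V(E)/\tau+1\le3V(E)/\tau$ runs. Intersect each with $a$.

Finally, under (2), an optimal DNF has at most $1/\kappa$ clauses longer than $w$. Truncating each to $w$ literals loses no coverage and adds no penalty. It adds volume at most $2^{-w}/\kappa\le\kappa$. ∎

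## B Upper Bounds

Throughout this appendix, $\mathcal A$ is regular and $\min\{\bar\alpha m,n\}\ge\Lambda+y$.

### B.1 Bounds from code length

For a fixed set $E$, the binomial inequality of Okamoto (1959) gives

$$\Pr\Big(\big|\sqrt{\hat P(E)}-\sqrt{P(E)}\big|>\sqrt{x/m}\Big)\le2e^{-x}.\tag{S1}$$

By (R1),

$$\sum_{C\subseteq\mathcal A}e^{-\Lambda R(C)}=\prod_a(1+e^{-\Lambda\lambda_a})\le e.\tag{S2}$$

Write $e_n(b)=\sqrt{(\Lambda b^2+y)/n}$. Cauchy–Schwarz and $n\ge\Lambda+y$ give $(\Lambda b+y)/n\le e_n(b)$.

**Lemma S2.** *With probability at least $1-64e^{-y}$, all rules $C,C'$ satisfy*

$$\Big|\sqrt{\hat P(C'\setminus C)}-\sqrt{P(C'\setminus C)}\Big|\le\sqrt{\frac{\Lambda R(C)+\Lambda R(C')+y}{m}},\tag{S3}$$

*and the same holds for $\hat V,V,n$. On this event,*

$$|\hat P(C)-P(C)|\le3\sqrt{\bar\alpha(\Lambda R(C)+y)/m}\quad\text{if }R(C)\le1,\ \max\{P(C),\hat P(C)\}\ge\alpha,\tag{S4}$$

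$$|\hat Q(C)-Q(C)|\le3e_n(b)\quad\text{if }\min\{Q(C),\hat Q(C)\}\le b\le1.\tag{S5}$$

*Proof.* Including the all-true rule, the sum in (S2) is below 4. A union bound over pairs in (S1) therefore costs at most $32e^{-y}$ for each sample.

If $|\sqrt p-\sqrt{p'}|\le\sqrt u$, then $|p-p'|\le2\sqrt{u\min(p,p')}+u$. For (S4), apply this to $\mathcal X\setminus C$ with $u=(\Lambda R(C)+y)/m\le\bar\alpha$. For (S5), apply it to $C$ with $u=(\Lambda b+y)/n$, noting that $bu\le e_n(b)^2$. ∎

### B.2 Bounds from the slope

**Lemma S3.** *Outside a further event of probability $24e^{-y}$, every rule $S$ with $\hat Q(S)\le1$ and $\hat P(S)\ge\alpha$ satisfies*

$$\hat P(S)-P(S)\lesssim\sqrt{\hat s(S)\,\Gamma(\hat Q(S))/m}.$$

*Proof.* The claim is trivial for the all-true rule. If $y>\Lambda$, it follows from (S4). So assume $y\le\Lambda$, and condition on the uniform sample.

*Step 1: Cost scales.* Let $\psi(b)=\Lambda b^2\log(e/b)$. This function increases from $0$ to $\Lambda$ on $[0,1]$ and satisfies $\psi(b)\le\Lambda b$. Put $z_i=2^iy$, for $i$ from $0$ to the first index with $z_i\ge\Lambda$. Define $b_i$ by $\psi(b_i)=\min\{z_i,\Lambda\}$. Then

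$$y\le\psi(b_i)\le z_i\le2\psi(b_i).\tag{S6}$$

If $i$ is the least index with $\hat Q(S)\le b_i$, then $z_i\le2\Gamma(\hat Q(S))$.

Fix $(b,z)=(b_i,z_i)$, and let $\mathscr C_b=\{S\subseteq\mathcal A:\hat Q(S)\le b\}$. Define a population version of the slope:

$$s_b(S)=\max\Big\{\bar\alpha,\ 1-P(S),\ \max_{C\in\mathscr C_b}\frac{P(C\setminus S)}{b+\sum_{a\in C}\hat V(a\setminus S)}\Big\}.$$

This quantity, and everything constructed in Steps 2 and 3, is independent of the sample from $P$.

*Step 2: Fingerprints.* Let $J=\lceil\log_2(1/b)\rceil$, so that $1\le2^Jb<2$ and $J+2\le3\log(e/b)$. For $S\in\mathscr C_b$, define

$$F(t)=\max_H\{\hat V(H)-tR(H)\}\in[0,b],$$

where $H$ ranges over subsets of the clauses of $S$. For $0\le j\le J$, fix a maximizer $H_j(S)$ at $t=2^j$, and put $r_j=R(H_j(S))$. Maximality gives

$$\hat V(a\setminus H_j(S))\le2^j\lambda_a\quad\text{for every clause }a\text{ of }S.\tag{S7}$$

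Also $F(2^{j-1})\ge F(2^j)+2^{j-1}r_j$. Summing over $j$ gives

$$\sum_{j=0}^J2^jr_j\le2b.\tag{S8}$$

*Step 3: Representatives.* For each $j$ and each fingerprint $H$ that occurs, choose one rule minimizing $s_b$ among those $S'\in\mathscr C_b$ with $H_j(S')=H$. Let $S_j$ be the representative of $H_j(S)$, and write $s=s_b(S)$. Then $s_b(S_j)\le s$.

Both $S$ and $S_j$ contain $H_j(S)$. By (S7),

$$\sum_{a\in S_j}\hat V(a\setminus S)\le2^jb,\qquad\sum_{a\in S}\hat V(a\setminus S_j)\le2^jb.$$

The definition of $s_b$, applied in both directions, yields

$$P(S\triangle S_j)\le2^{j+2}sb.\tag{S9}$$

Extend the chain by $S_{-1}=H_{-1}=S$ and by $S_{J+1}=\mathcal X$, $H_{J+1}=\emptyset$. Thus $r_{-1}\le b$ and $r_{J+1}=0$. Inequality (S9) holds at both ends, since $1-P(S)\le s$. The links $f_j=\mathbf 1_{S_j}-\mathbf 1_{S_{j+1}}$, for $-1\le j\le J$, therefore satisfy $Pf_j^2\le12\cdot2^jsb$. Moreover, (S8) gives $\sum_j2^j(r_j+r_{j+1})\le4b$.

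*Step 4: Chaining.* Each link is determined by the triple $(j,H_j,H_{j+1})$. Set

$$x_j=\Lambda(r_j+r_{j+1})+z+J-j.$$

For a fixed triple, Bernstein's inequality gives

$$(\hat P-P)f_j\le\sqrt{2x_jPf_j^2/m}+x_j/m$$

except with probability $e^{-x_j}$. By (S2), these probabilities sum over all triples to at most $e^2e^{-z}/(1-e^{-1})\le12e^{-z}$. Summing over the scales $i$ gives at most $24e^{-y}$.

By Cauchy–Schwarz and (S6), the square-root terms sum to at most a constant times

$$\sqrt{\frac{sb}m}\Big(\sum_j\sqrt{\Lambda2^j(r_j+r_{j+1})}+\sum_j\sqrt{2^j(z+J-j)}\Big)\lesssim\sqrt{\frac{sb}m}\Big(\sqrt{\Lambda(J+2)b}+\sqrt{2^Jz}\Big)\lesssim\sqrt{\frac{sz}m}.$$

For the linear terms,

$$\sum_jx_j\le8\Lambda b+(J+2)^2z\lesssim\sqrt{\Lambda z}.$$

The last step uses $\Lambda b^2\le z\le2\Lambda b^2\log(e/b)$ and the boundedness of $b\log^{5/2}(e/b)$ on $(0,1]$. Since $\Lambda\le\bar\alpha m\le sm$, these terms also contribute $O(\sqrt{sz/m})$. Telescoping gives

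$$(\hat P-P)(S)\lesssim\sqrt{s_b(S)\,z/m}.\tag{S10}$$

*Step 5: The empirical slope.* Suppose $\hat P(S)\ge\alpha$. By (S3), $1-P(S)\le4\bar\alpha$. For $C\in\mathscr C_b$, (S3) and $y\le\Lambda b$ give

$$P(C\setminus S)\le2\sum_{a\in C}\hat P(a\setminus S)+\frac{6\Lambda b}m\le2\hat s(S)\Big(b+\sum_{a\in C}\hat V(a\setminus S)\Big)+6\bar\alpha b.$$

Hence $s_b(S)\le8\hat s(S)$. Apply (S10) at the least scale containing $S$. ∎

### B.3 Proof of Theorem 1

We work on the events of Lemmas S2 and S3. Part (b) excludes one more event, of probability $2e^{-y}$. The total failure probability is at most $90e^{-y}<\delta$.

**Part (a).** Take $c_0\ge3$ at least as large as the constant in Lemma S3. That lemma and (S4) show that every certified rule has $P(C)\ge\alpha$.

**Part (b).** Let $\Delta$ be the right-hand side of the claimed bound. Set

$$A=10^5c_0^2,\qquad L=10A+66,\qquad c_1=L^2,\qquad B=\min\{1,\ q^*(\alpha)+L\Delta\}.$$

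We first note that

$$\sqrt{\Gamma(B)/(\bar\alpha m)}\le2\Delta,\qquad e_n(B)\le2\Delta.\tag{S11}$$

For $B\le q$, this follows by monotonicity. Otherwise $q<B\le q+L\Delta$, so

$$\sqrt{\Gamma(B)}\le\sqrt{\Gamma(q)}+L\Delta\sqrt{\Lambda\log(e/q)},\qquad e_n(B)\le e_n(q)+L\Delta\sqrt{\Lambda/n}.$$

The sample-size conditions now give (S11).

It suffices to find a certified rule with $\hat Q\le B$, because (S5) then gives $Q(\hat S)\le B+6\Delta$. If $B=1$, the all-true rule works. Assume $B<1$.

*Step 1: An initial surplus.* Let $C^*$ attain $q^*(\alpha)$. Apply (R3) to $E=\mathcal X$ with $\tau_0=10(A+3)\Delta<1$. One of the resulting clauses covers at least a fraction $\tau_0/10$ of the mass missed by $C^*$. Adding it gives a nonrandom rule $C_0$ with

$$P(C_0)\ge\alpha+(A+3)\bar\alpha\Delta,\qquad Q(C_0)\le q^*(\alpha)+(10A+31)\Delta.$$

Apply (S1) to the complement of $C_0$. Except with probability $2e^{-y}$, we have $\hat P(C_0)\ge P(C_0)-3\sqrt{\bar\alpha y/m}$. Writing $g(C)=\hat P(C)-\alpha$ and using (S5), we obtain

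$$g(C_0)\ge A\bar\alpha\Delta,\qquad\hat Q(C_0)\le B-29\Delta.\tag{S12}$$

*Step 2: Small additions suffice.* Call a clause $a$ *small for $C$* if $\hat V(a\setminus C)\le27\Delta$. Adding such a clause raises $\hat Q$ by at most $28\Delta$. We claim that if $R(C)\le B$ and $a$ is not small for $C$, then some small clause $a'$ satisfies

$$\hat P(a'\setminus C)\ge0.3\,\Delta\,\frac{\hat P(a\setminus C)}{\hat V(a\setminus C)}.\tag{S13}$$

By (S3) and (S11), every clause $a'$ satisfies

$$\Big|\sqrt{\hat V(a'\setminus C)}-\sqrt{V(a'\setminus C)}\Big|\le\sqrt{\kappa+e_n(B)}\le\sqrt{3\Delta}.$$

So $V(a'\setminus C)\le12\Delta$ implies that $a'$ is small. In particular, $E=a\setminus C$ has $V(E)>12\Delta$, and then $\hat V(E)\ge V(E)/4$. Property (R3) with $\tau=12\Delta$ covers $E$ by at most $\hat V(E)/(0.3\Delta)$ small clauses. Averaging proves (S13).

*Step 3: Limiting later gains.* Let $u$ be the largest value of $\hat P(a\setminus C_0)$ over clauses small for $C_0$. Add a maximizer to obtain $C_1$. Then

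$$g(C_1)\ge\max\{u,\ A\bar\alpha\Delta\},\qquad\hat Q(C_1)\le B-\Delta.$$

By (S13),

$$\hat V(a\setminus C_0)\le55\Delta\quad\Longrightarrow\quad\hat P(a\setminus C_0)\le184u.\tag{S14}$$

*Step 4: Greedy completion.* Starting from $C_1$, we add clauses until the rule is certified. We show by induction that their total cost never exceeds $\Delta$.

Let $C$ be the current rule, so that $\hat Q(C)\le\hat Q(C_1)+\Delta\le B$, and let $g=g(C)$. If $C$ is not certified, then $g<M(C)$, and (S11) gives

$$\hat s(C)>\frac{g^2}{4c_0^2\bar\alpha\Delta^2}\ge\bar\alpha.\tag{S15}$$

Some clause therefore attains the ratio $\hat s(C)$. Add it if it is small, and otherwise add the clause given by (S13). In either case $\hat Q$ rises by some $h\in(0,28\Delta]$, and the new surplus $g'$ satisfies

$$g'-g\ge\hat s(C)\,h/100.$$

The added clause has empirical volume at most $27\Delta+\hat V(C\setminus C_0)\le55\Delta$ outside $C_0$. Thus (S14) gives $g'\le200g$. Combining these bounds with (S15),

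$$\frac1g-\frac1{g'}\ge\frac{\hat s(C)\,h}{2\cdot10^4g^2}\ge\frac{h}{A\bar\alpha\Delta^2}.$$

Summed over all steps so far, the left side is at most $1/g(C_1)\le1/(A\bar\alpha\Delta)$. The total cost, including the present step, is therefore at most $\Delta$. This completes the induction.

Each step adds a new clause from a finite dictionary. The process thus ends at a certified rule with $\hat Q\le B$.

**Part (c).** Let $C'$ attain $q'$. By (S4), either $C'$ is certified or $\hat Q(C')>1$. In both cases (S5) gives $\hat Q(\hat S)\le b:=\min\{1,q'+3e_n(q')\}$. Since $n\ge\Lambda$, we have $e_n(b)\le4e_n(q')$. A second use of (S5) gives $Q(\hat S)\le q'+15e_n(q')$. ∎

## C Lower Bounds

We work under the assumptions of Theorem 2. Put $\ell=\log_2(1/\lambda)$ and $\gamma=\lambda_0+\lambda_1\ell$. Then $\lambda\le\gamma\le\lambda\ell$ and $\kappa/3\le\gamma\le\kappa$. All $o(\cdot)$ terms refer to $\lambda\to0$, uniformly in the other parameters.

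### C.1 A distribution with many optimal rules

An estimator may exploit overlaps between clauses, so a hard instance must be optimal against every DNF. We determine the approximate shape of an exact optimizer and then use its symmetries.

**Lemma S4.** *Let $K\ge1$ be an integer, let $4\gamma\le\omega\le1/(8K)$, and put $\mu=2\gamma/\omega\le1/2$. There are a distribution $P_0$ and rules $(C_\theta)_{\theta\in\Theta}$ such that:*

1. *each $C_\theta$ maximizes $\Phi=\mu P_0-Q$ over all DNFs;*
2. *they have a common mass $\beta\le2K\omega$ under $P_0$ and a common cost $q_0\le4K\gamma$;*
3. *$P_0(C_\theta\triangle C_{\theta'})\ge K\omega/50$ for $\theta\ne\theta'$;*
4. *$|\Theta|\ge16$ and $\log|\Theta|\gtrsim K\kappa\Lambda$.*

*Proof.* Choose $K$ disjoint blocks of $h=\lfloor d/K\rfloor$ coordinates. Since $K\le1/(10\kappa)$, we have $h\ge\sqrt d$. Let $\pi=(3/4)^{1/\ell}$. For $1\le k\le K$, let $P_k$ be the product distribution whose coordinates are Bernoulli$(\pi)$ in block $k$ and uniform elsewhere. Define

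$$P_0=(1-K\omega)V+\omega\sum_{k=1}^KP_k.$$

Then

$$\Phi(C)=2\gamma\sum_k\big(P_k(C)-V(C)\big)-(1-\mu)V(C)-R(C).\tag{S16}$$

*Step 1: A good rule.* In each block, take one clause of $\lceil\ell+\log_2\ell\rceil$ positive literals. Their union has volume at most $K\gamma/\ell$ and penalty $(1+o(1))K\gamma$. Its mass under each $P_k$ is at least $3/4-o(1)$. Hence

$$\max\Phi\ge(1/2-o(1))K\gamma>0.\tag{S17}$$

*Step 2: The shape of a maximizer.* Let $C$ maximize $\Phi$. It is not the all-true rule, by (S17). Call a clause *short* if it has at most $p_0=\lfloor\ell-3\log_2\ell\rfloor$ literals, and *long* otherwise. Assign each long clause to a block containing the largest number of its variables. Let $B_k$ be the union of the $t_k$ long clauses assigned to block $k$.

We bound $\sum_kP_k(C\setminus B_k)$ by considering three kinds of clauses.

First, the clauses with no variable in block $k$ have a union whose $P_k$-mass equals its volume. This is at most $V(C)$.

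Second, let $D$ be the union of the short clauses, and $D_k$ the union of those with no variable in block $k$. A point of $D$ satisfies a clause touching at most $p_0$ blocks. Hence $\sum_kV(D\setminus D_k)\le p_0V(C)$. Once the coordinates outside block $k$ are fixed, the section of $D\setminus D_k$ is either empty or has volume at least $2^{-p_0}$. Those coordinates have the same law under $P_k$ and $V$, so $P_k(D\setminus D_k)\le2^{p_0}V(D\setminus D_k)$.

Third, consider a long clause with $p$ literals that touches block $k$ but is assigned elsewhere. At least half of its literals lie outside block $k$, so its $P_k$-mass is at most $2^{-p/2}$. Its total over all such $k$ is at most $p2^{-p/2}=o(1)$.

Since $\gamma p_02^{p_0}\le1/\ell$, these three bounds give

$$\sum_kP_k(C\setminus B_k)\le KV(C)+\frac{V(C)}{\gamma\ell}+o(1)\sum_kt_k.\tag{S18}$$

Each long clause has price at least $(1-o(1))\gamma$. Substituting in (S16),

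$$\Phi(C)\le\gamma\sum_k\big[2P_k(B_k)-(1-o(1))t_k\big]-V(C)/4.\tag{S19}$$

Call block $k$ *good* if $t_k=1$ and $P_k(B_k)\ge0.7$. A long clause has $P_k$-mass at most $\pi^{p_0}=3/4+o(1)$. So the bracket in (S19) is at most $1/2+o(1)$ for a good block, and at most $0.4+o(1)$ for any other block.

Comparing with (S17), we find that all but $o(K)$ blocks are good, that $V(C)=o(K\gamma)$, and that $\sum_kt_k\le3K$. Then (S18) becomes

$$\sum_kP_k(C\setminus B_k)=o(K).\tag{S20}$$

In a good block, $B_k$ consists only of positive literals from that block, because any other literal has probability at most $1/2$. Its length lies between $p_0$ and $1.25\ell$.

We also have $\beta:=P_0(C)\le V(C)+K\omega\le2K\omega$. Since $\Phi(C)>0$, it follows that $q_0:=Q(C)\le\mu\beta\le4K\gamma$.

*Step 3: Packing the orbit.* Let $\theta$ permute the coordinates within each block, and write $C_\theta$ and $B_k^\theta$ for the images of $C$ and $B_k$. These permutations preserve $V$, $R$ and every $P_k$. Claims 1 and 2 therefore hold for every image.

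Call $\theta,\theta'$ *close* if, in at least $K/2$ good blocks, $B_k^\theta$ and $B_k^{\theta'}$ share more than half of their variables. If they are not close, then at least $0.4K$ good blocks satisfy

$$P_k(B_k^\theta\setminus B_k^{\theta'})\ge0.7\,(1-\pi^{p_0/2})\ge0.09.$$

By (S20), applied to $C_{\theta'}$, we get $P_0(C_\theta\setminus C_{\theta'})\ge\omega(0.036K-o(K))\ge K\omega/50$.

Now fix $\theta'$ and draw $\theta$ uniformly. In a good block whose clause has length $p$, the probability of sharing more than half of the variables is at most

$$2^p(p/h)^{p/2}\le d^{-p/8}\le d^{-\ell/10}.$$

Here we used $4p\le5\ell\le d^{1/4}$, which holds for small $\lambda$. The blocks are permuted independently, so $\theta$ is close to $\theta'$ with probability at most $2^Kd^{-K\ell/20}\le d^{-K\ell/25}$. A maximal family $\Theta$ with no close pair therefore has at least $d^{K\ell/25}$ elements. Since $\kappa\Lambda\asymp\ell\log d$, claim 4 follows. ∎

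### C.2 Hiding one optimal rule

**Lemma S5.** *In the setting of Lemma S4, let $\alpha'\in[\alpha,1)$ and $\eta=c\sqrt{\kappa\Lambda/(\omega\bar\alpha m)}$, where $c>0$ is a sufficiently small absolute constant. For every estimator, there is a $P$ with $q^*(\alpha')\le q_0+2\kappa$ under which, with probability at least $1/2$,*

$$\frac{Q(\hat S)-q_0}\mu+\frac{2\,(\alpha'-P(\hat S))_+}{1-\alpha'}\ge\frac{\eta K\omega}{300}.$$

*Proof.* We have $\eta\le1$, because $\omega\ge\kappa$ and $\bar\alpha m\ge\Lambda$. Let $T_\theta$ have density $(1+\eta\mathbf 1_{C_\theta})/(1+\eta\beta)$ with respect to $P_0$. The mass $\beta'=T_\theta(C_\theta)\le2\beta\le1/2$ does not depend on $\theta$. Define

$$\nu=\frac{1-\alpha'}{1-\beta'}\in[1-\alpha',\,2\bar\alpha],\qquad P^\theta=(1-\nu)\,\delta_{\mathbf 0}+\nu T_\theta,$$

where $\delta_{\mathbf 0}$ is the point mass at the origin. Adding to $C_\theta$ a clause of length $w$ that contains the origin gives coverage at least $\alpha'$. Hence $q^*(\alpha')\le q_0+2\kappa$ under every $P^\theta$.

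The Kullback–Leibler divergence of $P^\theta$ from $(1-\nu)\delta_{\mathbf 0}+\nu P_0$ is at most

$$\nu\,\chi^2(T_\theta\|P_0)\le\nu\eta^2\beta\le4\bar\alpha\eta^2K\omega.$$

For $m$ samples it is at most $4c^2K\kappa\Lambda\le\frac14\log|\Theta|$. By Fano's inequality, any guess of a uniform $\theta$ errs with probability at least $1-\frac14-\log2/\log|\Theta|\ge\frac12$. Applying this to the guess whose rule is nearest to $\hat S$, we find a $\theta$ for which

$$P_0(\hat S\triangle C_\theta)\ge K\omega/100$$

with probability at least $1/2$ under $P^\theta$.

For any rule $S$, direct calculation gives

$$(1+\eta\beta)\big(T_\theta(S)-\beta'\big)=\Big(1+\frac\eta2\Big)\big(P_0(S)-\beta\big)-\frac\eta2\,P_0(S\triangle C_\theta).$$

Maximality of $C_\theta$ gives $P_0(S)-\beta\le(Q(S)-q_0)/\mu$. The definition of $P^\theta$ gives $T_\theta(S)-\beta'\ge(P^\theta(S)-\alpha')/\nu$. Substitute both inequalities and divide by $1+\eta/2\in[1,3/2]$. ∎

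### C.3 Proof of Theorem 2

*The complexity term.* Take $K=\lfloor q/(32\gamma)\rfloor\ge1$, $\omega=4\gamma$ and $\alpha'=\alpha$. Then

$$\mu=\tfrac12,\qquad K\omega\asymp q,\qquad\eta\asymp\sqrt{\Lambda/(\bar\alpha m)},\qquad q_0+2\kappa\le q.$$

By Lemma S5 and (D.1), there is a $P$ with $q^*(\alpha)\le q$ under which, with probability at least $1/2-\delta\ge3/8$,

$$Q(\hat S)-q^*(\alpha)\ge c'q\sqrt{\Lambda/(\bar\alpha m)}-2\kappa.\tag{S21}$$

Here $c'>0$ is an absolute constant.

*The other two terms.* For $t\in(0,1/4]$, let

$$\nu_t=\bar\alpha/(1-t)\le2/3,\qquad W_t=(1-\nu_t)\,\delta_{\mathbf 0}+\nu_tV.$$

A rule with $W_t(S)\ge\alpha$ must have $V(S)\ge t$. Conversely, a rule of volume $t$ that contains the origin is feasible.

Choose an integer $p$ with $v=2^{-p}\in[2\kappa,4\kappa)$. For small $\lambda$ we have $w/4\le p\le w$, so $r=\lambda_0+\lambda_1p$ lies in $[\kappa/4,\kappa]$. Under $W_v$, a single clause gives $q^*(\alpha)\le v+r\le5\kappa\le q$.

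Put $\xi=\frac1{16}\sqrt{y/(\bar\alpha m)}$, so that $v+\xi\le1/4$. By data processing and the $\chi^2$ bound for Bernoulli distributions,

$$m\,\mathrm{KL}(W_v\|W_{v+\xi})\le\frac{m(\nu_{v+\xi}-\nu_v)^2}{\nu_{v+\xi}(1-\nu_{v+\xi})}\le12\,m\bar\alpha\xi^2<\frac y{20}\le\frac12\log\frac1{4\delta}.$$

By (D.1), the event $\{V(\hat S)<v+\xi\}$ has probability at most $\delta$ under $W_{v+\xi}$. If it had probability at least $1/2$ under $W_v$, the divergence above would be at least $\frac12\log\frac1{4\delta}$. So under $W_v$, with probability at least $1/2$, we have $V(\hat S)\ge v+\xi$.

Any such rule has regret at least $\xi-\kappa$. It also has regret at least $\kappa/4$. Indeed, if it is all-true or has a clause shorter than $p$, its volume is at least $2v\ge v+r+\kappa$. Otherwise it has at least two clauses of length at least $p$, and its cost is at least $v+2r$.

Thus the regret is at least $\max\{\kappa/4,\ \xi-\kappa\}\gtrsim\kappa+\xi$. The larger of this bound and (S21) is at least a constant times $\kappa+\sqrt{(\Lambda q^2+y)/(\bar\alpha m)}$. ∎

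### C.4 Proof of Proposition 1

Take $K=\lfloor q/(32\gamma)\rfloor$, $\omega=1/(8K)$ and $\alpha'=\alpha+\epsilon$. Now $\mu=16K\gamma\asymp q$ and $\eta\asymp\sqrt{\Lambda q/(\bar\alpha m)}$. The distribution given by Lemma S5 has $q^*(\alpha')\le q_0+2\kappa\le q$.

With positive probability, the assumed guarantee and the conclusion of that lemma hold together. In that case $Q(\hat S)-q_0\le2\kappa$ and $\alpha'-P(\hat S)\le2\epsilon$. Since $1-\alpha'\ge\bar\alpha/2$, we obtain

$$\frac{2\kappa}\mu+\frac{8\epsilon}{\bar\alpha}\ge\frac\eta{2400},$$

which is the claim. ∎
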